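# Computational Limits of Knowledge Transfer in and beyond the Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student network that sees both the labels and the hidden units of an imperfect teacher can become more accurate than the teacher. We determine by how much, for two-layer ReLU networks with Gaussian inputs and noisy labels. If the teacher's units are within distance $\delta$ of the true ones, its squared error is of order $\delta^2$. We show that gradient descent on the usual hint-regularized objective reaches squared error $O(\delta^3)$ in $O(1/\delta)$ steps from a random start, with a sample size independent of the width. We then show that no polynomial-time student reaches $o(\delta^3)$ in the worst case, unless sparse noisy parities are easy. More generally, we find the trade-off between time and accuracy for every individual teacher. It is given, up to constant factors, by a sequence of Riesz energies of the teacher's units. If these units have correlation dimension $\nu$, the best squared error achievable in polynomial time is $\Theta(\delta^{3+\nu})$. Under worst-case lattice hardness, the same exponent holds for polynomially small Gaussian noise.

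## 1 Introduction

In knowledge transfer, a trained teacher supplies extra targets to a student. The targets may be its outputs, as in distillation [1], or its hidden units, which are called hints [2]. Both are forms of privileged information [3, 4].

Our starting point is the work of Panahi, Rahbar, Bhattacharyya, Dubhashi and Haghir Chehreghani [5]. They add one hint per hidden unit to a least squares objective, and ask what the student learns and how fast. In the kernel regime, they find that the training outputs converge to a mixture of the labels and the teacher's predictions. Relying more on the teacher speeds up training but passes on more of its error. Their analysis takes the width to infinity, starts the student at the teacher, and treats generalization informally. It leaves open how much of the teacher's error can be removed, and whether leaving the kernel regime would remove more.

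Later studies give upper bounds, or limits for particular training rules. Risk bounds for linearized networks appear in [6] for distillation and in [7] for fine-tuning. In [8], hidden features help a student learn sparse parities. In [9], a quadratic limit on the gain of a student is proved for a family of rules trained on teacher labels alone. The closest model to ours is that of Dayi and Chen [10]. They go beyond the kernel regime for a random rank-one perturbation of a network with separated units, and they leave general algorithms and worst-case lower bounds open.

Without a teacher, two-layer networks with positive output weights are now learnable in polynomial time [11, 12]. Networks with both signs are hard for correlational queries [13, 14], and, with biases and noise, under lattice assumptions [15, 16]. These results do not quantify the value of knowing every unit approximately. To our knowledge, no earlier work gives matching upper and lower bounds on the error of efficient students in this setting.

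**Contributions:**

i) For every teacher, Theorem 1 gives an explicit error $\Psi_p$ that is achievable in time $d^{O(p)}$. Improving it by a large enough constant factor is as hard as detecting a $(p-1)$-sparse noisy parity.

ii) Corollary 1 deduces the optimal polynomial-time error $\Theta(\delta^{3+\nu})$. Theorem 2 obtains this exponent for very small Gaussian noise from worst-case lattice problems.

iii) Theorem 3 shows that gradient descent on the objective of [5] attains the worst-case optimal test error $O(\delta^3)$. It holds at every width, in discrete time, and without initialization at the teacher.

iv) Theorem 4 gives the optimal worst-case learning curve of efficient students. Gradient descent attains it wherever it improves on the teacher by more than a constant factor.

v) We separate hints from soft labels. With the teacher's outputs alone, the worst-case error of efficient students stays of order $\delta^2$.

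## 2 Problem Formulation

Let $x\sim N(0,I_d)$, $\sigma(t)=\max(t,0)$ and $\sigma'(t)=\mathbf 1\{t>0\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Gaussian $L^2$ norm, and $\operatorname{avg}_k$ for $\frac1m\sum_{k=1}^m$. Networks have the form
$$f_W(x)=\operatorname{avg}_k s_k\,\sigma(w_k\cdot x),$$
with fixed signs $s_k\in\{\pm1\}$. The teacher is $f_V$, where $v_1,\dots,v_m$ are arbitrary unit vectors. Repetitions are allowed and model unequal output weights.

The teacher has learned the true features up to resolution $\delta\in(0,1/2]$. Precisely, the target belongs to the class $\mathcal F(V,\delta)$ of finite sums
$$f^*(x)=\operatorname{avg}_k\sum_j c_{kj}\,\sigma(w_{kj}\cdot x),\qquad |w_{kj}-v_k|\le\delta,\quad \sum_jc_{kj}=s_k,\quad \sum_j|c_{kj}|\le2. \tag{1}$$
Thus each teacher unit stands for one true unit or for a group of nearby ones. The labels are $y=f^*(x)+\xi$, where $\mathbb E[\xi\mid x]=0$ and $\xi$ has sub-Gaussian norm at most $\tau$.

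A student receives the teacher, $\delta$, $\tau$ and $n$ independent examples. It **attains risk $\mathcal E$** if, for every such target and noise, its output satisfies $\|\hat f-f^*\|^2\le\mathcal E$ with probability at least $2/3$. The output may be any function. The running time includes the cost of evaluating it at a point.

The teacher's own worst-case risk is $\Theta(\delta^2)$. Indeed $\|f_V-f^*\|\le2\delta$, and the target with units $(1+\delta s_k)v_k$ differs from $f_V$ by $\delta/\sqrt{2\pi}$ in mean.

In our normalization, the objective of [5] is
$$L_\lambda(W)=\frac1{2n}\sum_i\big(f_W(x_i)-y_i\big)^2+\frac\lambda{2n}\sum_i\operatorname{avg}_k\big(\sigma(w_k\cdot x_i)-\sigma(v_k\cdot x_i)\big)^2. \tag{2}$$
We ask two questions. *What is the smallest risk that an efficient student can attain? How fast does gradient descent on (2) get there?*

Throughout, $c,C>0$ are absolute constants, and subscripts show other dependencies.

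## 3 Main Results

### 3.1 General Framework

**Definitions:** Let $D_{kl}=\min\{|v_k-v_l|,|v_k+v_l|\}$, and let $\Gamma(r)$ be the fraction of the $m^2$ pairs $(k,l)$ with $D_{kl}\le r$. For an integer $p\ge1$, the $p$-th *energy* of the teacher is
$$\Psi_p=\delta^3\,\operatorname{avg}_{k,l}\Big(1+\frac{D_{kl}^2}{\delta^2}\Big)^{-(p-1/2)}. \tag{3}$$
This is a Riesz energy smoothed at scale $\delta$. It satisfies $\delta^3/m\le\Psi_p\le\delta^3$.

In the *$r$-sparse noisy parity problem*, we see pairs $(z,\ell)$ with $z$ uniform in $\{\pm1\}^N$ and $\ell\in\{\pm1\}$. In the planted case, $\mathbb E[\ell\mid z]=\frac12\prod_{i\in S}z_i$ for a hidden uniformly random set $S$ of size $r$. In the null case, $\mathbb E[\ell\mid z]=0$. The best known algorithms take time $N^{\Theta(r)}$ [17]. We need only the following weak assumption.

**Sparse Parity Hypothesis (SPH):** For every $c$ there are arbitrarily large even $r$ such that no randomized algorithm with running time $O(N^c)$ distinguishes the two cases with advantage $1/2$ for all large $N$.

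We call a teacher *padded* if all $v_k$ are supported on a fixed set of at most $d/2$ coordinates. After a rotation, every teacher with $m\le d/2$ is padded. A sequence of teachers and resolutions indexed by $d$ is *polynomial* if it is computable in time $\mathrm{poly}(d)$ and $m,1/\delta\le\mathrm{poly}(d)$.

### 3.2 What can the student learn?

**Theorem 1.** *Fix $p\ge1$. Let $V$ be any teacher.*

*(a) Some student attains risk $C_p\Psi_p$ in time $C_p\,\mathrm{poly}(d^p,m,1/\delta,1+\tau)$.*

*(b) Let $p\ge3$ be odd, $\tau\ge C\delta$ and $d\ge C_p$. Suppose that $V$ is padded or that $d\ge C_p/\Psi_p$. If a student attains risk $c_p\Psi_p$ in time $T$, then the $(p-1)$-sparse noisy parity problem on $\lfloor d/2\rfloor-2$ bits can be solved with advantage $1/2$, given the teacher, in time $C_pT\,\mathrm{poly}(d,m,1/\delta)$.*

*The degrees of both polynomials are absolute constants.*

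Under the usual belief that sparse parities take time $N^{\Omega(r)}$, the sequence $\Psi_p$ therefore describes the whole trade-off between time and accuracy, up to a constant factor in the exponent of the time. For teachers with a well-defined dimension, the sequence stabilizes.

**Corollary 1.** *Assume SPH, and let $C\delta\le\tau\le\mathrm{poly}(d)$. Take a polynomial sequence of teachers with correlation dimension $\nu\ge0$, meaning that $\Gamma(r)\asymp r^\nu$ for $\delta\le r\le\sqrt2$. Suppose that they are padded or that $d\delta^{3+\nu}\to\infty$. Then risk $O(\delta^{3+\nu})$ is attainable in polynomial time, and risk $o(\delta^{3+\nu})$ is not.*

This barrier is purely computational. The targets have bounded variation norm, so exhaustive search reaches any inverse-polynomial risk from polynomially many examples [18].

The noise used in Theorem 1(b) depends on $x$. The next result shows that the exponent $3+\nu$ does not rely on this.

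**Theorem 2.** *Fix $\varepsilon\in(0,1)$, $a>0$ and a polynomial sequence of padded teachers. Let the noise be $N(0,d^{-2a})$, independent of $x$. Suppose that a student with running time $\mathrm{poly}(d)$ attains risk*
$$d^{-\varepsilon}\,\delta^3\,\Gamma(d^{-\varepsilon}\delta)$$
*for all large $d$. Then there is a polynomial-time quantum algorithm for the worst-case lattice problem GapSVP with a polynomial approximation factor.*

### 3.3 How fast does the student get there?

For a large absolute constant $K$, consider gradient descent with a decreasing hint weight:
$$W_{t+1}=W_t-\eta m\,\nabla L_{\lambda_t}(W_t),\qquad \eta=K^{-3},\qquad \lambda_t=\max\Big\{\lambda,\frac{K^4}{K^3+t}\Big\}. \tag{4}$$

**Theorem 3.** *Let $n\ge\max\{3,d\log^2n\}$ and*
$$K\max\Big\{\delta,\ \Big(1+\frac\tau\delta\Big)\sqrt{\frac dn}\Big\}\le\lambda\le1.$$
*With probability at least $1-e^{-d}$ over the sample, the following holds. For every initialization in which each $w_k$ satisfies $0<|w_k|\le2$ and makes an angle of at most $2\pi/3$ with $v_k$,*
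$$\|f_{W_t}-f^*\|^2\le C\lambda\delta^2\qquad\text{for all }t\ge C\lambda^{-1}\log(\lambda/\delta).$$

Independent uniform unit vectors satisfy the initial condition with probability at least $1-me^{-d/8}$. Taking $\lambda=K\delta$ gives risk $O(\delta^3)$ after $O(1/\delta)$ steps.

### 3.4 Further Remarks

**Extreme cases:** If the teacher's units form a bounded number of clusters of diameter $\delta$, then $\Psi_p\asymp_p\delta^3$ for all $p$. Gradient descent is then optimal among all polynomial-time students, including those that repeat the transfer over many generations. If the units are orthogonal, then $\Psi_p\asymp_p\delta^3/m+\delta^{2p+2}$, and extra computation helps until the risk reaches $\delta^3/m$.

**Speed-accuracy trade-off:** Theorem 3 turns the trade-off observed in [5] into a bound on test error: about $1/\lambda$ steps give risk $O(\lambda\delta^2)$. By Theorem 1(b), under SPH, the restriction $\lambda\gtrsim\delta$ cannot be removed.

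**One true unit per hint:** The worst-case lower bound needs no grouping in (1). For a one-unit teacher $v$, the proof hides a function $g=2^{-q}\sum_b\chi(b)\sigma(w_b\cdot x)$. Here $q=p+1$, there are $2^q$ indices $b$, the signs $\chi(b)$ are balanced, and $|w_b-v|=\delta$. This $g$ is itself a unit-by-unit perturbation of the teacher with $2^q$ copies of $v$ and signs $\chi(b)$.

**Hints versus soft labels:** Take the same $g$ at resolution $1/2$, so that $|w_b|=\sqrt5/2$ and $\|g\|\ge c_p$. Let a new teacher contain each $w_b/|w_b|$ twice, with opposite signs. Its output is identically zero. Scaling the positive copies by $1+\delta\chi(b)$ gives the target $\delta g/\sqrt5$. Rescaling the labels in the proof of Theorem 1(b) now gives the following. Under SPH, no polynomial-time student that accesses the teacher only through its outputs attains risk $o(\delta^2)$ for all teachers. Theorem 3 attains $O(\delta^3)$ using only the hints on the training inputs.

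### 3.5 Consequences on Generalization

**Theorem 4.** *Let $\tau\ge C\delta$, $d\ge C/\delta$ and $n\ge\max\{3,d\log^2n\}$. Put*
$$\mathcal E_n=\max\Big\{\delta^3,\ \min\big\{\delta^2,\ \delta\tau\sqrt{d/n}\big\}\Big\}.$$
*For every teacher, risk $C\mathcal E_n$ is attained by (4) or by the teacher itself. If $\mathcal E_n>\delta^3$, there is a teacher for which no student, efficient or not, attains risk $c\,\mathcal E_n$ from $n$ examples.*

The remaining case $\mathcal E_n=\delta^3$ is covered by Corollary 1 with $\nu=0$. The optimal learning curve thus has three phases. The student first matches the teacher, then improves at the statistical rate $\delta\tau\sqrt{d/n}$, and finally stops at the computational limit $\delta^3$.

## 4 Analysis and Insights

### 4.1 The Error of the Kernel Regime

Linearizing a ReLU unit is wrong only on a thin wedge. The following estimate is standard and is also used in [11].

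**Lemma 1.** *For $w,w'\ne0$, we have $\|\sigma(w'\cdot x)-\sigma'(w\cdot x)\,w'\cdot x\|^2\le C|w-w'|^3/|w'|$.*

*Proof.* The difference equals $|w'\cdot x|$ where the signs of $w\cdot x$ and $w'\cdot x$ disagree, and vanishes elsewhere. If $\theta$ is the angle between $w$ and $w'$, polar coordinates give the squared norm $|w'|^2(\theta-\sin\theta\cos\theta)/\pi\le|w'|^2\theta^3$. Finally, $\theta\le\pi|w-w'|/|w'|$. ∎

This explains the scale $\delta^3$. Higher-order expansions, in the spirit of [19], do not reduce the order of this error for a single unit. They do make the errors of distant units less correlated, and (3) adds up the remaining correlations.

### 4.2 Analysis by Fourier Transform

To hide a signal behind a given teacher, we convolve its units with a signed measure. The next identity separates the known teacher from the unknown measure.

**Lemma 2.** *Let $\mu$ be a finite signed measure on $\mathbb R^d$ with total mass zero and a finite first moment, invariant under $b\mapsto-b$. Put $\hat\mu(\zeta)=\int\cos(b\cdot\zeta)\,d\mu(b)$. For $h>0$,*
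$$g(x):=\operatorname{avg}_k\int\sigma\big((v_k+hb)\cdot x\big)\,d\mu(b)=-\frac h{2\pi}\operatorname{avg}_k\int_{\mathbb R}\cos\Big(\frac{\omega\,v_k\cdot x}h\Big)\,\hat\mu(\omega x)\,\frac{d\omega}{\omega^2}. \tag{5}$$

*Proof.* Apply $\sigma(t)=\frac t2+\frac1{2\pi}\int(1-\cos\omega t)\,\omega^{-2}d\omega$ at $t=v_k\cdot x/h+b\cdot x$, and multiply by $h$. Fubini's theorem applies because the first moment is finite. The constant, linear and sine terms integrate to zero against $\mu$. ∎

We will choose $\mu$ so that $\hat\mu(\omega x)$ can be simulated from samples of a hard problem. The teacher enters (5) only through a known multiplier, which is why one reduction works for all teachers.

## 5 Proofs

### 5.1 Elaborations on Assumptions

1. No separation, rank or width condition is placed on the teacher in the upper bounds. The inputs are Gaussian throughout.
2. The lower bounds use label noise, and the computational ones use output weights of both signs. By [11, 12], they cannot hold for positive targets of polynomial width.
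3. Real arithmetic, elementary functions and draws from standard distributions have unit cost. We do not track rounding.

We use the following standard facts. Let $H_t$ be the orthonormal Hermite polynomials and write $\sigma=\sum_t\sigma_tH_t$. Then $\sigma_t=0$ for odd $t\ge3$, and $\sigma_t^2\asymp t^{-5/2}$ for even $t\ge2$. There are linear isometries $I_t$ from symmetric $t$-tensors into $L^2$, with mutually orthogonal ranges, such that $I_t(u^{\otimes t})=H_t(u\cdot x)$ for unit $u$. Consequently,
$$\mathbb E\,\sigma(w\cdot x)\sigma(w'\cdot x)=\sum_t\sigma_t^2\,(|w||w'|)^{1-t}(w\cdot w')^t. \tag{6}$$

### 5.2 Proof of Theorem 1(a)

Let $\mathcal P$ be the span of the functions $(v_k\cdot x)^i\,Q(x)$, where $k\le m$, $i\le\delta^{-2}$, and $Q$ is a monomial of degree at most $p$. Its dimension is at most $m(1+\delta^{-2})(d+1)^p$.

**Lemma 3.** *Every $f^*\in\mathcal F(V,\delta)$ is within squared distance $C_p\Psi_p$ of $\mathcal P$.*

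*Proof.* Let $|w-v|\le\delta$ with $v=v_k$. Write $\hat w=w/|w|=\alpha v+b$, where $b\perp v$, $|b|\le\delta$ and $0<\alpha\le1$. Expand $(\alpha v+zb)^{\otimes t}=\sum_jz^jE_{t,j}$. The function $I_t(E_{t,j})$ is a multiple of $H_{t-j}(v\cdot x)H_j(b\cdot x/|b|)$. Hence
$$R_w=\sigma(\hat w\cdot x)-\sum_{t\le\delta^{-2}}\sigma_t\sum_{j\le p}I_t(E_{t,j})$$
differs from $\sigma(\hat w\cdot x)$ by an element of $\mathcal P$.

Define primed quantities in the same way for a vector $w'$ within $\delta$ of $v'=v_l$, and put $D=D_{kl}$. Then
$$\langle R_w,R_{w'}\rangle=\sum_{1\le t\le\delta^{-2}}\sigma_t^2\sum_{j,j'>p}\langle E_{t,j},E'_{t,j'}\rangle+\sum_{t>\delta^{-2}}\sigma_t^2(\hat w\cdot\hat w')^t. \tag{7}$$
We have $|v\cdot v'|=1-D^2/2$. Since $b\perp v$ and $b'\perp v'$, both $|b\cdot v'|$ and $|b'\cdot v|$ are at most $\delta D$. So for complex $z,z'$ of modulus at most $L$, the bilinear product satisfies
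$$|(\alpha v+zb)\cdot(\alpha'v'+z'b')|\le1-\frac{D^2}2+2L\delta D+L^2\delta^2\le\exp\Big(5L^2\delta^2-\frac{D^2}4\Big). \tag{8}$$

The number $\langle E_{t,j},E'_{t,j'}\rangle$ is the coefficient of $z^jz'^{j'}$ in the $t$-th power of this product. For $t\le\delta^{-2}$, take $L=2/(\delta\sqrt t)\ge2$. Cauchy's estimate bounds the coefficient by $L^{-j-j'}e^{20-tD^2/4}$. The first sum in (7) is therefore at most, in absolute value,
$$C\delta^{2p+2}\sum_{1\le t\le\delta^{-2}}t^{p-3/2}e^{-tD^2/4}\le C_p\,\delta^{2p+2}\max(\delta,D)^{-(2p-1)}.$$

For $t>\delta^{-2}$, (8) with $L=1$ gives $|\hat w\cdot\hat w'|^t\le|\hat w\cdot\hat w'|^{1/\delta^2}\le e^{5-D^2/(4\delta^2)}$. Also $\sum_{t>\delta^{-2}}\sigma_t^2\le C\delta^3$. Altogether,
$$|\langle R_w,R_{w'}\rangle|\le C_p\,\delta^3(1+D^2/\delta^2)^{-(p-1/2)}.$$

Modulo $\mathcal P$, the target equals $\operatorname{avg}_k\sum_jc_{kj}|w_{kj}|R_{w_{kj}}$. Expand its squared norm and use $\sum_j|c_{kj}||w_{kj}|\le3$. ∎

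It remains to estimate the projection of $f^*$ on $\mathcal P$. The Gram matrix of the spanning functions can be computed exactly, by dynamic programming on Gaussian integration by parts. This yields an orthonormal basis $(\psi_j)$.

Let $\bar y$ be $y$ clipped to $[-B,B]$, and estimate the $j$-th coefficient by the sample mean of $\bar y\,\psi_j(x)$. Each variance is at most $B^2/n$. By Bessel's inequality, the squared biases sum to at most $\mathbb E(y-\bar y)^2\le C(1+\tau)^4/B^2$. Polynomially large $B$ and $n$ make the expected squared estimation error at most $\delta^3/m\le\Psi_p$. Markov's inequality and Lemma 3 finish the proof. ∎

### 5.3 Proof of Theorem 1(b) and Corollary 1

Both of our reductions end with the same test.

**Lemma 4.** *Suppose that we can draw pairs $(x,Z)$ with $x$ Gaussian and $|Z|\le M(x)$, where $M$ is known and $\mathbb EM^4\le C$. Put $g=\mathbb E[Z\mid x]$. Given a function $\hat g$ and a number $\mathcal E\le1$, we can use $O(\mathcal E^{-2})$ pairs to distinguish, with error probability at most $0.05$, the case $g=0$ from the case in which $\|g\|^2\ge4\mathcal E$ and $\|\hat g-g\|^2\le\mathcal E$.*

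*Proof.* Clip $\hat g$ to $[-M,M]$, obtaining $\tilde g$. This does not increase its distance from $g$. The variable $Z\tilde g(x)$ has bounded variance. Its mean is $0$ in the first case and at least $\|g\|^2-\|g\|\sqrt{\mathcal E}\ge2\mathcal E$ in the second. Apply Chebyshev's inequality. ∎

**The hidden function.** Put $q=p+1$, which is even, and $h=\delta/\sqrt q$. For a set $J$ of $q$ coordinates, let $\mu_J$ give mass $2^{-q}\chi(b)$ to each $b\in\{\pm1\}^J$, where $\chi(b)=\prod_{i\in J}b_i$. This sign pattern comes from [13]. Let $g_J$ be the corresponding function (5). Then $f_V+g_J\in\mathcal F(V,\delta)$, and
$$\hat\mu_J(\zeta)=(-1)^{q/2}\prod_{i\in J}\sin\zeta_i.$$

**Lemma 5.** *Let $v_{k,J}$ be the restriction of $v_k$ to $J$. Then $\|g_J\|\ge c_p\sqrt{\Psi_p}-2\operatorname{avg}_k|v_{k,J}|$.*

*Proof.* Define $g^\circ$ on $\mathbb R^{d+q}$ in the same way, with $q$ new coordinates in place of $J$. Setting all $v_{k,J}$ to zero changes each of $g_J$ and $g^\circ$ by at most $\operatorname{avg}_k|v_{k,J}|$ in norm, and afterwards their norms agree. It therefore suffices to show that $\|g^\circ\|^2\ge c_p\Psi_p$.

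By (6), with $b$ uniform in $\{\pm1\}^q$,
$$\|g^\circ\|^2=\operatorname{avg}_{k,l}\sum_t\sigma_t^2(1+\delta^2)^{1-t}\sum_j\binom tj(v_k\cdot v_l)^{t-j}h^{2j}\;\mathbb E\Big[\chi(b)\Big(\sum_ib_i\Big)^j\Big].$$
The last expectation counts the words of length $j$ in which each of $q$ letters occurs an odd number of times. It vanishes unless $j\ge q$ is even, and it equals $q!$ at $j=q$. Only even $t$ contribute, so every term is nonnegative.

Write $D=D_{kl}$. Keep only $j=q$ and the even $t$ with $q\le t\le q+1/(\delta^2+D^2)$. For these, $(1+\delta^2)^{1-t}\ge e^{-q-1}$. Also $(1-D^2/2)^{t-q}\ge1/2$: this is Bernoulli's inequality if $D\le1$, and otherwise $t=q$. The pair $(k,l)$ thus contributes at least
$$c_q\,\delta^{2q}\sum_tt^{q-5/2}\ge c_q\,\delta^{2q}(\delta^2+D^2)^{-(q-3/2)}.$$
Up to the constant, this is its term in (3). ∎

Order the coordinates by increasing $\operatorname{avg}_kv_{k,i}^2$. Each of the first $\lfloor d/2\rfloor$ then has $\operatorname{avg}_kv_{k,i}^2\le2/d$, and this quantity is zero for a padded teacher. Identify the parity bits with the coordinates $3,\dots,\lfloor d/2\rfloor$, and put $J=\{1,2\}\cup S$. By Lemma 5, under either hypothesis of the theorem,
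$$\|g_J\|^2\ge4\mathcal E,\qquad\mathcal E:=c_p\Psi_p,$$
for a suitable $c_p$ and every $S$.

**The simulation.** We turn one parity sample $(z,\ell)$ into one example, without knowing $S$. Let $\phi$ be the standard Gaussian density.

1. Draw $x_1$, $x_2$ and all $x_i$ with $i>d/2$ as independent standard Gaussians. Put $\varrho=(x_1^2+x_2^2)^{1/2}$.
2. Draw $k$ uniformly, and draw $\omega$ from the Cauchy density $\pi_\varrho(\omega)=\varrho/(\pi(1+\varrho^2\omega^2))$.
3. Draw each remaining $x_i$ independently from the density $\phi(x_i)(1+z_i\sin\omega x_i)$. This amounts to drawing a Gaussian magnitude and a biased sign.
4. Output $x$ and $y=f_V(x)+Z$, where
$$Z=-(-1)^{q/2}\,\frac{h\,\ell}\pi\cos\Big(\frac{\omega\,v_k\cdot x}h\Big)\frac{\sin\omega x_1\,\sin\omega x_2}{\omega^2\,\pi_\varrho(\omega)}.$$

Since $z$ is uniform, the coordinates drawn in step 3 are standard Gaussian and independent of steps 1 and 2. Hence $x\sim N(0,I_d)$, and given $x$ the pair $(k,\omega)$ still has the law of step 2.

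Given $(x,k,\omega)$, Bayes' rule shows that the bits $z_i$ are independent with means $\sin\omega x_i$. In the planted case, therefore,
$$\mathbb E[\ell\mid x,k,\omega]=\tfrac12\prod_{i\in S}\sin\omega x_i,$$
and Lemma 2 gives $\mathbb E[Z\mid x]=g_J(x)$ exactly. In the null case, $\mathbb E[Z\mid x]=0$.

Moreover,
$$|Z|\le h\min\{\varrho^2/2,\ \omega^{-2}\}\,\frac{1+\varrho^2\omega^2}\varrho\le\tfrac32h\varrho\le\delta\varrho.$$
So the noise $Z-g_J(x)$ has sub-Gaussian norm at most $C\delta\le\tau$.

Run the student on these examples, enforcing its time bound. Apply Lemma 4 with $\hat g=\hat f-f_V$, $M=\delta\varrho$ and fresh samples. The test reports "planted" with probability at least $0.95\cdot2/3$ in the planted case and at most $0.05$ in the null case. Since $\mathcal E\ge c_p\delta^3/m$, the running time is as claimed. This proves Theorem 1(b). ∎

For Corollary 1, split the pairs according to the dyadic size of $D_{kl}/\delta$. This gives
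$$\Psi_p\asymp_p\delta^3\sum_{j\ge0}2^{-j(2p-1)}\,\Gamma(2^j\delta)\asymp_p\delta^{3+\nu}\qquad\text{whenever }2p-1>\nu.$$
Theorem 1(a) gives the upper bound. A polynomial-time student with risk $o(\delta^{3+\nu})$ would attain $c_p\Psi_p$ for every such fixed $p$ and all large $d$. The exponent of its running time does not depend on $p$, so Theorem 1(b) would contradict SPH. ∎

### 5.4 Proof of Theorem 2

We use the hardness of continuous LWE [20, Corollary 3.2]. A sample is a pair $(X,\vartheta)$ with $X\sim N(0,I_N)$. In the planted case,
$$\vartheta=2\sqrt N\,u\cdot X+e\pmod 1,$$
where $u$ is a hidden uniform unit vector and $e\sim N(0,\beta^2)$. In the null case, $\vartheta$ is uniform and independent of $X$. For any $\beta=1/\mathrm{poly}(N)$, a polynomial-time distinguisher with constant advantage yields a polynomial-time quantum algorithm for GapSVP with a polynomial factor. The use of periodic targets is due to [15], and the absorption of $e$ into Gaussian label noise to [16].

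Put
$$d=\lceil N^{21/\varepsilon}\rceil,\qquad\gamma=4\pi N^2,\qquad\Lambda=\gamma\sqrt N,\qquad h=\delta/\Lambda^2.$$
Let $\mathcal E$ be the risk in the theorem, and note that $\mathcal E\ge1/\mathrm{poly}(N)$. Let $x_0\in\mathbb R$ and $x'\in\mathbb R^N$ be distinct coordinates that the teacher does not use.

**The hidden function.** Fix a smooth even function $\psi$ with values in $[0,1]$, equal to $1$ on $1\le|\zeta|\le2$ and supported on $1/2\le|\zeta|\le4$. Let $n_\zeta$ be the density of $N(\gamma u/\zeta,\,I_N/N)$. Define a signed density on $\mathbb R\times\mathbb R^N$ by
$$\mu_u(b_0,b')=\frac1{2\pi}\int\psi(\zeta)\cos(\zeta b_0)\,n_\zeta(b')\,d\zeta.$$

On the support of $\psi$, the derivative $\partial_\zeta^jn_\zeta$ is $n_\zeta$ times a polynomial of degree $j$ in $\sqrt N(u\cdot b'-\gamma/\zeta)$, with coefficients bounded by $C_j\Lambda^j$. Integrating by parts $j$ times therefore gives, for all integers $i,j\ge0$,
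$$\int|b'|^i\,|\mu_u(b_0,b')|\,db'\le C_{i,j}\,\Lambda^i\min\{1,(\Lambda/|b_0|)^j\}.$$
It follows that
$$\int|b|^i\,d|\mu_u|\le C_i\Lambda^{i+1}\qquad\text{for all }i\ge0. \tag{9}$$

The measure $\mu_u$ is symmetric, and Fourier inversion gives
$$\hat\mu_u(\zeta_0,\zeta')=\psi(\zeta_0)\cos(\gamma\,u\cdot\zeta'/\zeta_0)\,e^{-|\zeta'|^2/(2N)}.$$
In particular, its total mass is zero.

Let $g_u$ be the function (5) for $\mu_u/(C_0\Lambda)$, with $C_0\ge1$ as in (9). The cosine in $\hat\mu_u(\omega x)$ does not depend on $\omega$. Hence
$$g_u(x)=F(x)\cos(\gamma\,u\cdot x'/x_0),$$
where
$$F(x)=-\frac h{2\pi C_0\Lambda}\operatorname{avg}_k\int\cos\Big(\frac{\omega\,v_k\cdot x}h\Big)\varphi(\omega)\,d\omega,\qquad\varphi(\omega)=\frac{\psi(\omega x_0)}{\omega^2}\,e^{-\omega^2|x'|^2/(2N)}.$$
The function $F$ does not involve $u$, and $|F(x)|\le|x_0|$. It can be computed to any inverse-polynomial accuracy by one-dimensional quadrature.

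By (9), $\int_{|b|>\Lambda^2}|b|\,d|\mu_u|=N^{-\omega(1)}$. Move this tail to the origin, and round the rest of the measure to a fine finite subset of the ball $|b|\le\Lambda^2$. These operations preserve the total mass and do not increase the total variation. We obtain a target $f^*\in\mathcal F(V,\delta)$ with
$$\|f^*-f_V-g_u\|=N^{-\omega(1)}. \tag{10}$$

**Its norm.** With probability at least $c$, we have $1\le|x_0|\le2$, $|x'|^2\le2N$ and $\cos^2(\gamma u\cdot x'/x_0)\ge1/2$. Fix such $x_0$ and $x'$. Then $\varphi$ is even and nonnegative, and $\varphi\ge c$ on $1\le|\omega x_0|\le2$. Averaging over the teacher's coordinates gives
$$\mathbb E[F^2\mid x_0,x']=\Big(\frac h{2\pi C_0\Lambda}\Big)^2\operatorname{avg}_{k,l}\iint\varphi(\omega)\varphi(\omega')\,e^{-|\omega v_k-\omega'v_l|^2/(2h^2)}\,d\omega\,d\omega'.$$
All terms are nonnegative. If $D_{kl}\le h$, the strip $|\omega'\mp\omega|\le h$, with the appropriate sign, contributes at least $ch$. Thus, for large $N$,
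$$\|g_u\|^2\ge c\,h^3\Lambda^{-2}\,\Gamma(h)\ge c\,N^{-20}\delta^3\,\Gamma(d^{-\varepsilon}\delta)\ge cN\mathcal E. \tag{11}$$

**The simulation.** Draw all coordinates other than $x'$ as standard Gaussians. If $|x_0|>\sqrt N$, which has probability at most $2e^{-N/2}$, draw a Gaussian $x'$ and put $Z=0$. Otherwise put
$$\alpha=N^{3/2}/|x_0|\ge N,\qquad j=\lceil\alpha\rceil,\qquad s=\alpha/j\in[1-1/N,1].$$

Draw samples $(X,\vartheta)$ until one is accepted, accepting with probability $\exp(-(s^{-2}-1)|X|^2/2)$. The acceptance rate is $s^N\ge1/4$, and the accepted $X$ has law $N(0,s^2I_N)$. Put
$$x'=X/s,\qquad Z=F(x)\cos(2\pi j\vartheta).$$

The vector $x$ is standard Gaussian. In the null case, $\mathbb E[Z\mid x]=0$. In the planted case, $2\pi j\vartheta\equiv\gamma\,u\cdot x'/|x_0|+2\pi je\pmod{2\pi}$, so
$$|Z-g_u(x)|\le4\pi N^{3/2}|e|\qquad\text{when }|x_0|\le\sqrt N. \tag{12}$$

Give the student the labels $f_V(x)+Z+\xi$, with fresh $\xi\sim N(0,d^{-2a})$. By (10) and (12), each planted example is within total variation distance $d^a(CN^{3/2}\beta+N^{-\omega(1)})$ of a true example from $f^*$.

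Choose $\beta$ to be a small enough inverse polynomial. The student then succeeds with probability at least $0.65$ in the planted case, and $\mathbb E[Z\mid x]$ is within $o(\sqrt{\mathcal E})$ of both $g_u$ and $f^*-f_V$. By (11), Lemma 4 applies with $M=|x_0|$, $\hat g=\hat f-f_V$, and $2\mathcal E$ in place of $\mathcal E$. This gives a distinguisher with constant advantage. ∎

### 5.5 Proof of Theorem 3

The idea is that the hints pull the student towards the teacher with a strength quadratic in the distance, while the failure of convexity is only cubic by Lemma 1. We track the distance to a comparator, as in [21]. The first part of the next lemma follows [22].

**Lemma 6.** *Let $|v|=1$, and let $\mathcal K(v)$ be the set of $w$ with $0<|w|\le2$ and angle at most $2\pi/3$ with $v$. For $w\in\mathcal K(v)$, put $B=\mathbb E[(\sigma(w\cdot x)-\sigma(v\cdot x))\,\sigma'(w\cdot x)\,x]$. Then, with $\kappa=1/40$:*

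*(i) $|B|\le|w-v|$ and $B\cdot(w-v)\ge\kappa|w-v|^2$.*

*(ii) If $0<\gamma\le1$ and $|z|\le1/20$, then $w'=w-\gamma(B+z)$ belongs to $\mathcal K(v)$.*

*Proof.* Let $\theta$ be the angle between $w$ and $v$.

(i) The first bound follows from the Cauchy–Schwarz inequality. Since $\sigma$ is monotone,
$$B\cdot(w-v)\ge\mathbb E\big[\mathbf 1\{w\cdot x>0,\ v\cdot x>0\}\,((w-v)\cdot x)^2\big].$$
On a plane containing $w$ and $v$, the second-moment matrix of this wedge has least eigenvalue $(\pi-\theta-\sin\theta)/(2\pi)\ge1/40$.

(ii) Polar coordinates give $B=w/2-((\pi-\theta)v+\sin\theta\,\hat w)/(2\pi)$, where $\hat w=w/|w|$. Hence
$$|w'|\le2(1-\gamma/2)+\gamma(1/2+1/20)\le2.$$
Put $a=v+\hat w/2$. Then $a\cdot\hat w\ge0$, $a\cdot v\ge3/4$ and $|a|\le3/2$. Therefore
$$w'\cdot v+|w'|/2\ge a\cdot w'\ge\gamma\Big(\frac16\cdot\frac34-\frac3{40}\Big)>0.$$
So $w'\neq0$, and its angle with $v$ is less than $2\pi/3$. ∎

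Write $\mathbb E_n$ for the sample mean and $\varepsilon_n=\sqrt{d/n}$.

**Lemma 7.** *With probability at least $1-e^{-d}$, for all $w,w',w''$,*
$$\big|(\mathbb E_n-\mathbb E)\,(\sigma(w\cdot x)-\sigma(w'\cdot x))\,\sigma'(w''\cdot x)\,x\big|\le C\varepsilon_n|w-w'|,\qquad\big|\mathbb E_n\,\xi\,\sigma'(w\cdot x)\,x\big|\le C\varepsilon_n\tau.$$

*Proof.* Write $\sigma(w\cdot x)-\sigma(w'\cdot x)$ as the integral of its derivative along the segment from $w'$ to $w$. It then suffices to bound
$$Y_G=\sup_A|(\mathbb E_n-\mathbb E)\,G\,\mathbf 1_A|$$
by $C\varepsilon_n$. Here $A$ ranges over intersections of two halfspaces, and $G$ is $(a\cdot x)(a'\cdot x)$ or $\xi\,(a\cdot x)/\tau$, with $a,a'$ in a $1/4$-net of the sphere of size at most $9^d$.

Each $G$ has bounded sub-exponential norm, and the sets $A$ have VC dimension $O(d)$. The maximal inequality for VC classes [23, Theorems 2.6.7 and 2.14.1] gives $\mathbb EY_G\le C(\mathbb EG^2)^{1/2}\varepsilon_n$. Adamczak's inequality [24, Theorem 4], for a class whose envelope has bounded sub-exponential norm, gives
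$$\mathbb P(Y_G\ge2\mathbb EY_G+t)\le e^{-cnt^2}+3e^{-cnt/\log n}.$$
Take $t=C\varepsilon_n$, use $n\ge d\log^2n$, and apply a union bound over the net. ∎

We work on this event. Until the last step, $C$ does not depend on $K$. Equip $m$-tuples of vectors with the inner product $\langle U,U'\rangle=\operatorname{avg}_kU_k\cdot U'_k$ and its norm $|U|$. Define
$$w_k^*=s_k\sum_jc_{kj}w_{kj},\qquad u=|W-W^*|,\qquad\rho_k=|w_k-v_k|,\qquad\rho=|W-V|,\qquad r=f_W-f^*.$$
By (1), $|W^*-V|\le2\delta$, and so $|u-\rho|\le2\delta$. Also
$$r=\operatorname{avg}_k\sum_jc_{kj}\big(\sigma(w_k\cdot x)-\sigma(w_{kj}\cdot x)\big),\qquad\text{so}\quad\|r\|\le2(\rho+\delta).$$

The update is $W_{t+1}=W_t-\eta G$ with $G_k=A_k+\lambda_tB_k+e_k$. Here $A_k=s_k\mathbb E[r\,\sigma'(w_k\cdot x)x]$, the vector $B_k$ is that of Lemma 6 for $(w_k,v_k)$, and $e_k$ is the sampling error. Lemma 7 and the condition on $\lambda$ give
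$$|A_k|\le\|r\|,\qquad|e_k|\le C\varepsilon_n(\rho+\delta+\tau+\lambda_t\rho_k)\le\frac{C\lambda_t}K(\rho+\delta+\rho_k). \tag{13}$$
Put $\gamma_t=\eta\lambda_t\le K^{-2}$. The schedule in (4) satisfies $\lambda_{t+1}\ge(1-\gamma_t/K)\lambda_t$.

**Step 1: an invariant.** We prove by induction that
$$w_k\in\mathcal K(v_k)\ \text{ for all }k,\qquad u_t\le\lambda_t/\sqrt K. \tag{14}$$
This holds at $t=0$, because $\lambda_0=K$ and $u_0\le4$. Assume it at time $t$. Since $\delta\le\lambda_t/K$ and $\rho_k\le3$, (13) gives $|A_k+e_k|/\lambda_t\le C/\sqrt K$. Lemma 6(ii) then preserves the first part of (14), and Lemma 6(i) gives
$$\rho_{k,t+1}^2\le(1-2\kappa\gamma_t)\rho_{k,t}^2+C\gamma_t/\sqrt K. \tag{15}$$

For the second part, put
$$R=\operatorname{avg}_k\sum_jc_{kj}\big(\sigma(w_{kj}\cdot x)-\sigma'(w_k\cdot x)\,w_{kj}\cdot x\big).$$
Since $\sigma(t)=\sigma'(t)t$, we have $\operatorname{avg}_ks_k\sigma'(w_k\cdot x)(w_k-w_k^*)\cdot x=r+R$. By Lemma 1, Jensen's inequality and (14),
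$$\|R\|^2\le C\big(\operatorname{avg}_k(\rho_k+\delta)^{3/2}\big)^2\le C(\rho+\delta)^3\le\frac{C\lambda_t}{\sqrt K}(u^2+\delta^2).$$
Together with Lemma 6(i) and (13), we have the following four bounds:
$$
\begin{aligned}
\langle A,W-W^*\rangle&=\mathbb E[r(r+R)]\ge\tfrac12\|r\|^2-\tfrac12\|R\|^2,\\
\langle B,W-W^*\rangle&\ge\kappa\rho^2-2\delta\rho\ge\tfrac\kappa4u^2-C\delta^2,\\
|\langle e,W-W^*\rangle|&\le C\lambda_t(u^2+\delta^2)/K,\\
|G|^2&\le C\|r\|^2+C\lambda_t^2(u^2+\delta^2).
\end{aligned}
$$
Substitute them into $u_{t+1}^2=u_t^2-2\eta\langle G,W-W^*\rangle+\eta^2|G|^2$. For large $K$,
$$u_{t+1}^2\le\Big(1-\frac{\kappa\gamma_t}4\Big)u_t^2-\frac\eta2\|r_t\|^2+C\gamma_t\delta^2. \tag{16}$$
Using $\delta\le\lambda_t/K$ once more,
$$u_{t+1}^2\le\frac{\lambda_t^2}K\Big(1-\frac{\kappa\gamma_t}4+\frac{C\gamma_t}K\Big)\le\frac{\lambda_t^2}K\Big(1-\frac{\gamma_t}K\Big)^2\le\frac{\lambda_{t+1}^2}K.$$
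This closes the induction.

**Step 2: a good iterate in every window.** For $t\ge K^4/\lambda$, we have $\lambda_t=\lambda$ and $u_t\le\lambda$. By (15) and (16), after a further $C(\eta\lambda)^{-1}\log(\lambda/\delta)$ steps, and from then on,
$$u_t\le C\delta,\qquad\|r_t\|\le C\delta,\qquad\rho_k\le1/2\ \text{ for all }k.$$
Sum (16) over any later window of $\lceil1/(\eta\lambda)\rceil$ steps. The result shows that some iterate in the window has $\|r_t\|^2\le C\lambda\delta^2$.

**Step 3: all later iterates.** In this phase, $|G-A|\le C\lambda\delta$ and all $|w_k|\ge1/2$. Lemma 1 gives
$$r_{t+1}-r_t=-\eta\operatorname{avg}_ks_k\sigma'(w_k\cdot x)\,G_k\cdot x+R',\qquad\|R'\|\le C(\eta|G|)^{3/2}.$$
Also $\|r_{t+1}-r_t\|\le\eta|G|$. Hence
$$\|r_{t+1}\|^2\le\|r_t\|^2-2\eta\langle A,G\rangle+C\|r_t\|(\eta|G|)^{3/2}+\eta^2|G|^2.$$
We have $-2\langle A,G\rangle\le-|G|^2+|G-A|^2$. By Young's inequality, the third term is at most $\eta^2|G|^2+C\|r_t\|^4$. Since $\eta\le1/2$ and $\delta\le\lambda$, it follows that
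$$\|r_{t+1}\|^2\le\|r_t\|^2+C\lambda^2\delta^2.$$
Over one window, the error thus grows by at most $CK^3\lambda\delta^2$. With Step 2, this proves the theorem. ∎

### 5.6 Proof of Theorem 4

For the upper bound, put $\lambda=K\max\{\delta,\,2\tau\varepsilon_n/\delta\}$. If $\lambda\le1$, apply Theorem 3. Otherwise $\mathcal E_n\ge c\delta^2$, and the teacher suffices.

For the lower bound we use Assouad's method. Put $d'=\lfloor d/2\rfloor$ and $m=\lceil20\delta\sqrt{n/d'}/\tau\rceil$. The assumption $\mathcal E_n>\delta^3$ gives $m=O(1/\delta)$, so $m\le d'$.

Let $v_k$ be the $k$-th basis vector and $s_k=1$. The target is $f_W$ with $w_k=v_k+\delta b_k/\sqrt{d'}$, where the $b_k$ are independent uniform sign vectors on the last $d'$ coordinates. The noise is $N(0,\tau^2/4)$.

Flipping one sign changes the target by at most $2\delta/(m\sqrt{d'})$ in norm. The two sample laws then have Kullback–Leibler divergence at most $8n\delta^2/(m^2d'\tau^2)\le0.02$, and hence total variation distance at most $0.1$. Every estimator therefore gets each sign wrong with probability at least $0.45$. It follows that, with probability more than $1/3$, it gets at least a tenth of the signs wrong.

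The functions $x_kx_j$, for $k\le m$ and $j$ among the last $d'$ coordinates, are orthonormal, and
$$\mathbb E[f_W(x)\,x_kx_j]=\frac{\delta\,b_{kj}}{m\sqrt{2\pi d'(1+\delta^2)}}.$$
Estimate $b_{kj}$ by the sign of $\mathbb E[\hat f(x)x_kx_j]$. Each wrong sign contributes at least $c\delta^2/(m^2d')$ to $\|\hat f-f_W\|^2$. Thus, for some target, with probability more than $1/3$,
$$\|\hat f-f_W\|^2\ge c\delta^2/m\ge c\,\mathcal E_n.\qquad∎$$

## 6 Conclusions

For two-layer ReLU networks on Gaussian inputs, the error that an efficient student must keep is determined by the geometry of the teacher's hidden units, through the energies $\Psi_p$. In the worst case, hints reduce the squared error from $\delta^2$ to $\delta^3$. Gradient descent on the objective of [5] achieves this, and under the sparse parity hypothesis no polynomial-time method does better.

For teachers of positive dimension, our optimal student is a polynomial regression, and we do not know whether gradient descent on (2) reaches $\delta^{3+\nu}$. Noiseless labels and deeper networks are also not covered.
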